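\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Price of Strategyproofness in\\ Reinforcement Learning from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

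\begin{document}
\maketitle

\begin{abstract}
We study offline Reinforcement Learning from Human Feedback (RLHF) with $k$ labelers, each of whom labels $n$ comparisons and may lie. When the policies' expected features form a hyperrectangle in $\R^d$, Kleine Buening et al.\ give a $\tilde O(\kappa\sqrt{d/n})$-strategyproof algorithm with suboptimality $\tilde O(\sqrt{d/k}+k\kappa^*\sqrt{d/n})$, where $\kappa$ and $\kappa^*$ are coverage coefficients. We remove the factor $k$, reduce the incentive bound of well-covered labelers by a factor $\sqrt k$, and replace the hyperrectangle by an arbitrary zonoid. We also prove that this geometric condition is exact: guarantees of this kind are attainable if and only if the expected features form a zonoid. Up to sampling terms, the welfare cost of $\eps$-strategyproofness is of order $\min\{1,1/(k\eps)\}$ on every non-zonoid. On zonoids it is at most of order $\kappa\sqrt{d/n}/(k\eps)$, with a corresponding lower bound on the cube. The results cover contextual bandits and episodic Markov decision processes.
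\end{abstract}

\section{Introduction}

RLHF fits a policy to pairwise comparisons supplied by people. When these people want different things, the training procedure acts as a voting rule, and a labeler may profit from answering dishonestly. A designer who cannot use payments must then weigh the largest gain $\eps$ from lying against the social welfare of the learned policy.

Kleine Buening, Gan, Mandal and Kwiatkowska~\cite{KGMK} formalized this problem for linear rewards. Their main result (Theorems 4.1 and 4.2 there) assumes that the set $Z$ of expected feature vectors of policies is a hyperrectangle. It states that their Pessimistic Median of MLEs algorithm achieves
\begin{equation}\label{eq:old}
\eps_i=\tilde O\big(\kappa_i\sqrt{d/n}\big),\qquad
\SubOpt=\tilde O\Big(\sqrt{d/k}+k\max_i\kappa_i^*\sqrt{d/n}\Big).
\end{equation}
Here $\kappa_i$ and $\kappa_i^*$ measure how well the data of labeler $i$ cover all policies and the optimal policy, respectively. The welfare bound is useful only if every labeler supplies at least of order $k^2$ labels. The result also leaves open whether the incentive bound can be improved, and which sets $Z$ admit such a guarantee.

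We address all three points. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm, Vote-or-Average, that improves \eqref{eq:old} and applies whenever $Z$ is a \emph{zonoid}, that is, a limit of sums of line segments (Section~\ref{sec:alg}). Hyperrectangles, ellipsoids and all two-action contextual bandits are included.
\begin{itemize}
\item[\textbf{a)}] Every labeler has $\eps_i=\tilde O(\min\{\kappa_i\sqrt{d/n},\,1/\sqrt{dk}\})$. When the first term attains the minimum, this improves to $\tilde O(\kappa_i\sqrt{d/(nk)})$ (Theorem~\ref{thm:sp}).
\item[\textbf{b)}] The suboptimality is $\tilde O(\sqrt{d/k}+\bar\kappa^*\sqrt{d/n})$, where $\bar\kappa^*$ is the average of the $\kappa_i^*$ (Theorem~\ref{thm:welfare}).
\end{itemize}
Part b) needs a condition on the population of labelers. It follows from the median concentration used in the proof of \eqref{eq:old}, and it cannot be dropped (Remark~\ref{rem:balance}).
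\item We show that the zonoid condition is necessary. On every other $Z$, taking $\eps=O(1/k)$ forces constant suboptimality for large $k$, however large $n$ is (Theorem~\ref{thm:lower}, Corollary~\ref{cor:iff}).
\item We bound the welfare cost of $\eps$-strategyproofness from both sides. The bounds agree up to constant factors and additive terms that do not involve $\eps$. At $\eps=0$, we strengthen the approximation ratio bound $1/k$ of~\cite{KGMK} by showing that an exactly strategyproof algorithm learns nothing (Proposition~\ref{prop:exact}).
\end{itemize}

\section{Related Work}

\paragraph{Reinforcement Learning from Human Feedback.}
We use the confidence bounds and the pessimism principle of Zhu et al.~\cite{ZJJ}, which Zhong et al.~\cite{Zhong} extended to several truthful labelers. To our knowledge, \eqref{eq:old} is the best earlier finite-sample guarantee for strategic labelers in this model.

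\paragraph{Mechanism Design for RLHF.}
The closest later work is by Wojtowicz et al.~\cite{WSDP}. They observe that binary deployment decisions make $Z$ a zonotope, and that voting by issues~\cite{BSZ} is then strategyproof when reward parameters are reported directly. Our voting rule applies one of these rules to estimated parameters. What we add is the finite-sample analysis, the optimal amount of smoothing, and the converse. Hao and Duan~\cite{HD} obtain Bayesian truthfulness without payments in a different model, with scalar preferences and quadratic losses.

\paragraph{Social Choice and Privacy.}
For lotteries over three or more alternatives, strategyproofness and unanimity force random dictatorship~\cite{Gibbard,Hylland,DPS}. This is the case where $Z$ is a simplex. Nehring and Puppe~\cite{NP} relate strategyproof voting on discrete domains to median spaces. Chen and Wang~\cite{CW} prove dictatorship for unanimous strategyproof rules with values on a strictly convex boundary. Like our Lemma~\ref{lem:rigid}, their proof uses homogeneity and the symmetry of mixed derivatives. We know of no earlier result showing that zonoids are necessary.

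Obtaining approximate truthfulness by limiting each agent's influence is due to McSherry and Talwar~\cite{MT}, and Birrell and Pass~\cite{BP} applied it to voting. Our averaging rule is a routine combination of this idea with pessimism and stability by regularization~\cite{BE}. Our lower bound on the cube adapts the fingerprinting method with a Beta prior~\cite{BUV,SU}.

\section{Problem Formulation}\label{sec:setting}

We follow~\cite{KGMK} and begin with contextual bandits. The context distribution $\rho$ and the feature map $\phi(s,a)\in\R^d$ are known, and $\|\phi(s,a)\|\le L$. Norms are Euclidean, $\|x\|_A^2=x^\top Ax$, and $\Sph$ is the unit sphere. For a stochastic policy $\pi$, let
\[
z_\pi=\E_{s\sim\rho,\,a\sim\pi(s)}[\phi(s,a)],\qquad Z=\{z_\pi:\pi\in\Pi\}.
\]
The set $Z$ is convex. We assume it is compact, as it is when there are finitely many contexts and actions. We write $h_K(\theta)=\max_{z\in K}\ip{\theta}{z}$ for the support function of a compact set $K$.

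\paragraph{Labelers and Data.}
Labeler $i\in[k]$ has a parameter $\theta_i^*$ with $\|\theta_i^*\|\le B$ and utility $J_i(\pi)=\ip{\theta_i^*}{z_\pi}$. The labeler receives $n$ fixed examples with feature differences $x^{i,j}=\phi(s^{i,j},a_0^{i,j})-\phi(s^{i,j},a_1^{i,j})$. In the Bradley--Terry (BT) model with parameter $\theta$, the labels $o^{i,j}\in\{0,1\}$ are independent and
\[
\P_\theta(o^{i,j}=0)=1/\big(1+e^{-\ip{\theta}{x^{i,j}}}\big).
\]
A \emph{truthful} labeler samples from $\P_{\theta_i^*}$, independently of the others. An algorithm, possibly randomized, maps all labels to a policy $\hat\pi$. We identify $\hat\pi$ with $\hat z=z_{\hat\pi}$.

\begin{definition}[$\eps$-Strategyproofness]
An algorithm is $\eps$-strategyproof for labeler $i$ if, for every $\theta_i^*$ and all labels of the others, no label distribution gives $i$ an expected utility more than $\eps$ above that of truthful labeling. It is $\eps$-strategyproof if this holds for every $i$.
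\end{definition}

The definition in~\cite{KGMK} considers only deviations to other BT models, with arbitrary deviations mentioned as an extension. Our positive results allow arbitrary deviations. Our negative results need only BT deviations, except for Theorem~\ref{thm:lower}(c).

\paragraph{Learning Objective and Coverage.}
Let $\bar\theta=\frac1k\sum_i\theta_i^*$. Social welfare is $\ip{\bar\theta}{z_\pi}$, a maximizer is denoted by $z^*\in Z$, and $\SubOpt(\hat\pi)=\ip{\bar\theta}{z^*-\hat z}$. Define
\[
\Sigma_i=\frac1n\sum_jx^{i,j}(x^{i,j})^\top,\qquad
\kappa_i=\max_{z\in Z}\|z\|_{\Sigma_i^{-1}},\qquad
\kappa_i^*=\|z^*\|_{\Sigma_i^{-1}}.
\]
As in~\cite{KGMK}, the upper bounds assume that each $\Sigma_i$ is invertible. We write $\bar\kappa$ and $\bar\kappa^*$ for the averages over $i$.

\paragraph{Zonoids.}
The set $Z$ is a \emph{zonoid} if there are a point $z_0$ and a finite measure $\mu$ on $\Sph$ such that
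\begin{equation}\label{eq:zonoid}
Z=\Big\{z_0+\int t(u)\,u\,d\mu(u)\ :\ t\colon\Sph\to[-1,1]\text{ measurable}\Big\}.
\end{equation}
Equivalently, $h_Z(\theta)=\ip{\theta}{z_0}+\int|\ip{\theta}{u}|\,d\mu(u)$. Zonoids are exactly the Hausdorff limits of finite sums of segments, so they form a closed class~\cite[Section 3.5]{Schneider}. A hyperrectangle has $\mu$ supported on the coordinate axes. A triangle is not a zonoid.

\paragraph{Populations.}
A \emph{population} is a distribution on $\{\|\theta\|\le B\}$ from which the $\theta_i^*$ are drawn independently. We denote its mean by $m$.

\begin{definition}[Balance]
A population is \emph{$\sigma$-balanced} on $U\subseteq\Sph$ if there is a matrix $\Gamma\succeq0$ with $\tr\Gamma\le\sigma^2$ such that, for all $u\in U\cup(-U)$ with $g=\ip{m}{u}>0$,
\[
\P\big(\ip{\theta}{u}\ge g/2\big)\ \ge\ \frac12+\frac{g}{4(g+\|u\|_\Gamma)}.
\]
\end{definition}

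In words, if a change benefits the population on average, then a majority receives at least half of the average benefit.

\begin{remark}\label{rem:balance}
The welfare bound in \eqref{eq:old} is stated without such a condition. Its proof, however, uses that in each coordinate the sample median is at distance at least $t$ from the mean with probability at most $2e^{-kt^2/\sigma_0^2}$, for all $k$ and $t$~\cite[proof of Lemma A.2]{KGMK}. This is asserted there for every sub-Gaussian law, but it fails when mean and median differ, so it must be read as an assumption. It implies $\sigma_0\sqrt d$-balance on the coordinate axes (Appendix~\ref{app:balance}). By Theorem~\ref{thm:lower}(a), no algorithm satisfies \eqref{eq:old} for all populations.
\end{remark}

\subsection{Exactly Strategyproof RLHF Cannot Learn}

\begin{proposition}\label{prop:exact}
Under a $0$-strategyproof algorithm and truthful labeling, $\E[\hat z]$ does not depend on $\theta_1^*,\dots,\theta_k^*$. Consequently, for every $k$ and $d$, there is an instance with $d$ actions, nonnegative rewards and identical labelers on which the expected welfare is at most $1/d$ of the optimum.
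\end{proposition}

The reason is that a nearly indifferent labeler produces nearly uninformative labels and would gain by exaggerating. Since $d$ is arbitrary, no positive approximation ratio can be guaranteed, even for $k=1$.

\subsection{Inherent Limitations of Approximately Strategyproof RLHF}

\begin{theorem}\label{thm:lower}
Fix $k$, $n$, the examples, and an $\eps$-strategyproof algorithm with $\eps>0$. Let the labelers be truthful, and write $\Lambda(x)=\min\{1,x/(k\eps)\}$.
\begin{itemize}
\item[(a)] Let $Z=[-L,L]$, $k\ge2$ and $\eps\le BL/4$. Some choice of $\theta_1^*,\dots,\theta_k^*$ has $\E\SubOpt\ge\frac{BL}{32}\Lambda(BL)$. Some population satisfies the same bound with $2BL/\sqrt k$ subtracted.
\item[(b)] Suppose $Z$ is not a zonoid. For a constant $c_Z>0$ depending only on $Z$ and $L$, some population that is $B$-balanced on all of $\Sph$ has
\[
\E\SubOpt\ge c_Z\,BL\,\Lambda(BL)-2BL/\sqrt k.
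\]
\item[(c)] Let $Z=[-L/\sqrt d,L/\sqrt d]^d$ and $\Sigma_i=\lambda I$ for all $i$, so that $\kappa_i=\kappa=L/\sqrt\lambda$. Some population that is $B$-balanced on the coordinate axes has
\[
\E\SubOpt\ge\frac{BL}{2000}\,\Lambda\Big(\min\big\{BL,\ \kappa\sqrt{d/n}\big\}\Big)-BL/\sqrt k.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Part (b) is the main step. An algorithm that beats the bound, run on suitable populations, yields in the limit a strategyproof rule for $2^d-1$ voters under which any agreeing majority gets its favorite point. After averaging over rotations, we show that such a rule must be issue-by-issue majority voting with a signed weight on each issue. Making one voter pivotal on a tiny set of issues then shows that the weights are nonnegative, which gives \eqref{eq:zonoid}. Full proofs of all results are in Appendix~\ref{app:proofs}.
\end{proof}

\section{Approximate Strategyproofness: Vote-or-Average}\label{sec:alg}

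\begin{assumption}\label{as:zonoid}
The set $Z$ is a zonoid with representation \eqref{eq:zonoid}.
\end{assumption}
\begin{assumption}\label{as:balance}
The labelers come from a population that is $\sigma$-balanced on the support of $\mu$.
\end{assumption}

\paragraph{MLEs and Confidence Radii.}
Let $\hat\theta_i$ maximize the BT likelihood of the labels of $i$ over $\{\|\theta\|\le B\}$. For $\delta\in(0,1)$, put
\[
\gamma=\frac1{2+e^{2BL}+e^{-2BL}},\qquad
\beta_0=\frac1\gamma\sqrt{\frac dn},\qquad
\beta=\frac1\gamma\sqrt{\frac{d+\log(k/\delta)}n}.
\]

\paragraph{Voting.}
We treat each direction $u$ in \eqref{eq:zonoid} as a binary issue, on which labeler $i$ votes $v_i(u)=\sgn\ip{\hat\theta_i}{u}$, with $\sgn0=1$. For $\tau\in(0,1]$, the rule $\mathrm{Vote}(\tau)$ returns
\[
\hat z=z_0+\int\psi_\tau(V(u))\,u\,d\mu(u),\qquad V(u)=\frac1k\sum_iv_i(u),
\]
where $\psi_\tau(x)=(1-\tau)\max\{-1,\min\{1,x/\tau\}\}+\tau x$. The function $\psi_\tau$ is odd, maps $[-1,1]$ to itself, and has slopes in $[\tau,1/\tau]$.

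\paragraph{Averaging.}
The rule $\mathrm{Average}(\eps)$ is defined for every $Z$ and returns
\[
\hat z=\argmax_{z\in Z}\ \frac1k\sum_i\Big(\ip{\hat\theta_i}{z}-\beta\|z\|_{\Sigma_i^{-1}}\Big)-\frac{B^2}{k\eps}\|z\|^2.
\]

Voting gives the stronger incentives but needs uniform coverage. Averaging needs coverage of the optimal policy only. Algorithm~\ref{alg} chooses between them by inspecting the examples, which the labelers cannot alter.

\begin{algorithm}[h]
\caption{Vote-or-Average}\label{alg}
\begin{algorithmic}[1]
\STATE set $\bar\eps=BL/\sqrt{dk}$ and $G=\{i\in[k]:\kappa_i\beta\le\bar\eps\}$
\IF{$|G|\ge k/2$}
\RETURN the output of $\mathrm{Vote}(1/\sqrt{|G|})$ on the labelers in $G$
\ELSE
\RETURN the output of $\mathrm{Average}(\bar\eps)$ on the labelers outside $G$, with $\beta$ unchanged
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Approximate Strategyproofness}

\begin{theorem}\label{thm:sp}
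\begin{itemize}
\item[(i)] For every $Z$, $\mathrm{Average}(\eps)$ is $\eps$-strategyproof.
\item[(ii)] Under Assumption~\ref{as:zonoid}, $\mathrm{Vote}(\tau)$ is $\frac{\kappa_i\beta_0}{k\tau}$-strategyproof for labeler $i$.
\item[(iii)] Under Assumption~\ref{as:zonoid}, Vote-or-Average is $\min\{\kappa_i\beta,\ BL/\sqrt{dk}\}$-strategyproof for every labeler $i$. For $i\in G$ it is also $\kappa_i\beta\sqrt{2/k}$-strategyproof.
\end{itemize}
With probability at least $1-\delta$, the realized gain from any misreport under Vote-or-Average is at most twice the bounds in (iii).
\end{theorem}

\begin{proof}[Proof Sketch]
Under voting, the most a labeler can achieve is to correct the votes that estimation got wrong. The labeler's total stake in those issues is at most $\kappa_i\|\hat\theta_i-\theta_i^*\|_{\Sigma_i}$, and one vote moves an issue by at most $2/(k\tau)$.
\end{proof}

\subsection{Social Welfare Maximization}

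Below, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:welfare}
Let the labelers be truthful. Each of the following holds with probability at least $1-4\delta$.
\begin{itemize}
\item[(i)] For every $Z$ and all $\theta_1^*,\dots,\theta_k^*$, $\mathrm{Average}(\eps)$ satisfies
\[
\SubOpt(\hat\pi)\le\frac{(BL)^2}{k\eps}+2\bar\kappa^*\beta.
\]
\item[(ii)] Under Assumptions~\ref{as:zonoid} and~\ref{as:balance}, $\mathrm{Vote}(\tau)$ satisfies
\[
\SubOpt(\hat\pi)\le C(B+\sigma)L\Big(\tau+\sqrt{\tfrac{\log(e/\delta)}k}\Big)+4\min\{d,k\}\,\beta\max_i\kappa_i.
\]
\item[(iii)] Under Assumptions~\ref{as:zonoid} and~\ref{as:balance}, Vote-or-Average satisfies
\[
\SubOpt(\hat\pi)\le C(B+\sigma)L\sqrt{\frac{\log(e/\delta)}k}+4BL\sqrt{\frac dk}+\frac{4\bar\kappa^*}\gamma\sqrt{\frac{d+\log(k/\delta)}n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
By balance, an issue can be decided wrongly only if the population's stake in it is small or some estimate errs by half that stake. This gives (ii). In (iii), voting is used only when its estimation term is at most $4BL\sqrt{d/k}$. Otherwise averaging costs the same order, so uniform coverage drops out of the bound.
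\end{proof}

In the setting of~\cite{KGMK} we have $\sigma=\sigma_0\sqrt d$, and $B$, $L$ and $\sigma_0$ are treated as constants. Parts (iii) of the two theorems then give the improvement of \eqref{eq:old} announced in the introduction. For example, with constant coverage, suboptimality $\tilde O(\sqrt{d/k})$ requires $n\approx k$ labels per labeler, where \eqref{eq:old} requires $n\approx k^3$.

\begin{remark}[Tightness]
The term $(BL)^2/(k\eps)$ in (i) matches Theorem~\ref{thm:lower}(a) and (b). On a zonoid with $\kappa_i\le\kappa$ and $\sigma\le B$, take $\tau=\kappa\beta_0/(k\eps)$ whenever this is at most $1$. Voting is then $\eps$-strategyproof, and the term of (ii) that involves $\eps$ is $O(BL\kappa\beta_0/(k\eps))$. The best of voting, averaging and a constant policy therefore matches the leading term of Theorem~\ref{thm:lower}(c) up to a factor $O(1/\gamma)$. In particular, on the cube with $\kappa\sqrt{d/n}\le BL$ and $k$ large, suboptimality $O(BL/\sqrt k)$ requires $\eps=\Omega(\kappa\sqrt{d/(nk)})$. This is the incentive level of $\mathrm{Vote}(1/\sqrt k)$.
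\end{remark}

Labelers might deviate even when the gain is small. Voting retains a welfare guarantee in that case, at a slower rate.

\begin{proposition}\label{prop:eq}
Let Assumptions~\ref{as:zonoid} and~\ref{as:balance} hold. Suppose the labels are generated in any way such that, under $\mathrm{Vote}(\tau)$, no labeler gains in expectation by unilaterally switching to truthful labeling. Then
\[
\E\SubOpt(\hat\pi)\le C(B+\sigma)L\Big(\tau+\frac1{\sqrt k}\Big)+\frac C\tau\sqrt{(B+\sigma)L\bar\kappa\beta_0}.
\]
\end{proposition}

This covers every Nash and coarse correlated equilibrium, whereas the corresponding statement in~\cite{KGMK} concerns dominant strategies. With $\tau=n^{-1/8}$ and the other parameters fixed, the bound is $O(k^{-1/2}+n^{-1/8})$.

\section{Extension to Markov Decision Processes}

Consider an episodic Markov decision process (MDP) with horizon $H$ and known transitions. Let $z_\pi=\E_\pi\sum_{h=1}^H\phi(s_h,a_h)$, and let $x^{i,j}$ be the difference between the summed features of the two trajectories being compared. The set $Z$ is a linear image of the convex set of occupancy measures, and we again assume it is compact.

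Our proofs use the environment only through $Z$ and the bounds $\|z\|\le L$ and $\|x^{i,j}\|\le2L$. All results therefore hold for MDPs with $HL$ in place of $L$. Together they determine the environments in which a guarantee like \eqref{eq:old} is possible.

\begin{corollary}\label{cor:iff}
Fix a contextual bandit or MDP, and fix examples for all $k$ and $n$ with uniformly bounded $\kappa_i$. The following are equivalent.
\begin{itemize}
\item[(i)] $Z$ is a zonoid.
\item[(ii)] There are $\eps_{k,n}$-strategyproof algorithms with $\lim_n\eps_{k,n}=0$ for every $k$ and $\lim_k\limsup_n\Delta_{k,n}=0$. Here $\Delta_{k,n}$ is the supremum of the expected suboptimality over truthful populations that are $B$-balanced on $\Sph$.
\end{itemize}
\end{corollary}

\begin{proof}
If (i) holds, use $\mathrm{Vote}(1/\sqrt k)$. Apply Theorem~\ref{thm:sp}(ii) and Theorem~\ref{thm:welfare}(ii) with $\delta=1/(2k)$, noting that the suboptimality never exceeds $2BHL$. If (i) fails and $\lim_n\eps_{k,n}=0$, then Theorem~\ref{thm:lower}(b) gives $\limsup_n\Delta_{k,n}\ge BHL(c_Z-2/\sqrt k)$.
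\end{proof}

The horizon matters here. Two actions always give a zonoid when $H=1$, but a choice among three outcomes made in two binary steps can give a triangle.

\section{Discussion}

For balanced populations, the shape of $Z$ determines whether more data can remove the incentive to lie while preserving welfare. On zonoids, the incentive comes only from estimation error and vanishes as $n$ grows. On all other sets, a trade-off remains even with unlimited data.

Several questions remain open. The constant $c_Z$ comes from a compactness argument, and we have no explicit estimate of it. We do not claim that the additive sampling terms, the factor $1/\gamma$ or the rate in Proposition~\ref{prop:eq} are optimal. We have no equilibrium guarantee for the averaging rule. Finally, we do not address the cost of computing the measure $\mu$ for a large MDP.

\appendix
\section{Proofs}\label{app:proofs}

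\subsection{Preliminaries}

Throughout, $\zeta$ is a standard Gaussian vector of the appropriate dimension. The first lemma is essentially from~\cite{ZJJ}.

\begin{lemma}[MLE Concentration]\label{lem:mle}
Let $\Delta_i=\hat\theta_i-\theta_i^*$. If labeler $i$ is truthful, then $\E\|\Delta_i\|_{\Sigma_i}\le\beta_0/2$ and $\P(\|\Delta_i\|_{\Sigma_i}>\beta)\le\delta/k$.
\end{lemma}

\begin{proof}
Condition on $\theta_i^*$. Let $\mathcal L$ be the average negative log-likelihood, whose Hessian on the ball is at least $\gamma\Sigma_i$. Optimality gives $\ip{\nabla\mathcal L(\hat\theta_i)}{\Delta_i}\le0$, so $\gamma\|\Delta_i\|^2_{\Sigma_i}\le-\ip{\nabla\mathcal L(\theta_i^*)}{\Delta_i}$. Hence
\[
\|\Delta_i\|_{\Sigma_i}\le\frac{\|\xi\|}{\gamma\sqrt n},\qquad
\xi=(n\Sigma_i)^{-1/2}\sum_j(o^{i,j}-\E o^{i,j})x^{i,j}.
\]
We have $\E\|\xi\|^2\le d/4$, which gives the first claim. Hoeffding's lemma gives $\E e^{\ip v\xi}\le e^{\|v\|^2/8}$. Thus $\E e^{\|\xi\|^2}=\E e^{\sqrt2\ip\zeta\xi}\le\E e^{\|\zeta\|^2/4}=2^{d/2}$, and Markov's inequality gives the second claim.
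\end{proof}

\begin{lemma}[Sample and Population]\label{lem:pop}
For a population with mean $m$, let $\Gap(z)=h_Z(m)-\ip mz$. Then
\[
|\SubOpt(\hat\pi)-\Gap(\hat z)|\le2L\|\bar\theta-m\|.
\]
Moreover, $\E\|\bar\theta-m\|\le B/\sqrt k$, and $\|\bar\theta-m\|\le CB\sqrt{\log(e/\delta)/k}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto h_Z(\theta)-\ip\theta{\hat z}$ is $2L$-Lipschitz. The other claims follow from $\E\|\bar\theta-m\|^2\le B^2/k$ and McDiarmid's inequality with differences $2B/k$.
\end{proof}

\begin{lemma}[Switching]\label{lem:switch}
Consider an $\eps$-strategyproof algorithm with truthful labelers. Changing the parameters of $\ell$ labelers from $\theta$ to $\theta'$ raises $\ip\theta{\E\hat z}$ by at most $\ell\eps$. Moving mass $p$ of a population from $\theta$ to $\theta'$ raises it by at most $pk\eps$.
\end{lemma}

\begin{proof}
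Change the labelers one at a time. Each change is a BT deviation by a labeler with true parameter $\theta$. For populations, couple the two samples so that a $\mathrm{Binomial}(k,p)$ number of labelers changes.
\end{proof}

\subsection{Proof of Remark~\ref{rem:balance}}\label{app:balance}

Let $u=\pm e_j$ with $g=\ip mu>0$, and let $p=\P(\ip\theta u\le g/2)$. For odd $k$, the median inequality with $t=g/2$ gives
\[
\P\big(\mathrm{Binomial}(k,p)\ge k/2\big)\le2e^{-kg^2/(4\sigma_0^2)}.
\]
This forces $p<1/2$. By Cram\'er's theorem, the $k$-th root of the left side tends to $2\sqrt{p(1-p)}$. Therefore
\[
(1-2p)^2\ge1-e^{-g^2/(2\sigma_0^2)}\ge\tfrac14\min\{1,g^2/\sigma_0^2\}.
\]
It follows that $1-p\ge\frac12+\frac g{4(g+\sigma_0)}$, which is balance with $\Gamma=\sigma_0^2I$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Fix $i$ and the labels of the others. Let $F(\theta)$ be the mean of $\hat z$ when $i$ labels according to $\P_\theta$. It is continuous in $\theta$, since there are finitely many label vectors. For $v\in\Sph$, $0<t\le B$ and $\|\theta\|\le B$, strategyproofness at the true parameter $tv$ gives $\ip v{F(tv)}\ge\ip v{F(\theta)}$. Letting $t\to0$ yields $\ip v{F(0)-F(\theta)}\ge0$ for all $v$, so $F(\theta)=F(0)$. Averaging over the others' labels shows that $\E\hat z$ does not depend on $\theta_i^*$, for each $i$.

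Now take $B=L=1$, one context, and actions with features $e_1,\dots,e_d$. Some action $j$ is played with probability at most $1/d$, whatever the parameters are. If all $\theta_i^*=e_j$, the expected welfare is at most $1/d$ and the optimum is $1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\ell=\min\{\lfloor k/2\rfloor,\lfloor BL/(4\eps)\rfloor\}$ and $p=\ell/k$, so that $p\ge\Lambda(BL)/8$. Start with $\lfloor k/2\rfloor$ labelers at each of $\pm B/2$, and put any remaining labeler at $0$. Let $z$ be the mean output. Let $z_+$ be the mean output after moving $\ell$ labelers from $B/2$ to $B$, and let $z_-$ be the mean output after instead moving $\ell$ labelers from $-B/2$ to $-B$.

By Lemma~\ref{lem:switch}, both $z_+-z$ and $z-z_-$ are at most $2\ell\eps/B\le L/2$. The two new profiles have $\bar\theta=\pm pB/2$, so their expected suboptimalities sum to
\[
\frac{pB}2(2L-z_++z_-)\ge\frac{pBL}2.
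\]
One of them is at least $pBL/4$, as claimed. For populations, start from the uniform law on $\{\pm B/2\}$ and move mass $p$. The same calculation bounds $\E\Gap(\hat z)$, and Lemma~\ref{lem:pop} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Every compact interval is a zonoid, so let $d\ge2$ and put $N=2^d-1$. Call a measurable map $f\colon\Sph^N\to Z$ an \emph{$\eta$-majority rule} if the following hold for all profiles $b,b'$ in some set of full measure:
\begin{align}
\ip{b_l}{f(b')-f(b)}&\le\eta &&\text{if $b$ and $b'$ differ only in entry $l$},\label{eq:S}\\
\ip a{f(b)}&\ge h_Z(a)-2L\sum_{l\in M}\|b_l-a\|-\eta &&\text{if $a\in\Sph$, $M\subseteq[N]$, $|M|>N/2$}.\label{eq:M}
\end{align}

\begin{lemma}[Rigidity]\label{lem:rigid}
If $\eta$-majority rules exist for all $\eta>0$, then $Z$ is a zonoid.
\end{lemma}

\begin{proof}
Take rules with $\eta\to0$ that converge weakly in $L^2$. By Mazur's lemma, convex combinations of their tails converge almost everywhere. The constraints are convex, so the limit $f$ is a $0$-majority rule.

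The function $h_Z$ is differentiable at almost every $a\in\Sph$. We call such points regular. At a regular $a$, the gradient $\nabla h_Z(a)$ is the unique maximizer of $\ip a\cdot$ on $Z$. By \eqref{eq:M} and compactness, along the set of full measure,
\begin{equation}\label{eq:limit}
f(b)\to\nabla h_Z(a)\quad\text{whenever a fixed majority of the entries of $b$ tends to a regular $a$.}
\end{equation}

\emph{Step 1: Taylor coefficients.}
Extend $f$ to $(\R^d)^N$, up to a null set, so that it is invariant under positive scaling of each entry. For a bounded function $r$, call $b\mapsto\E\,r(b+\zeta)$ its \emph{smoothing}. A smoothing equals its Taylor series at $0$ and determines $r$ almost everywhere. Let $F$ be the smoothing of $f$.

For almost every $b_{-l}$, condition \eqref{eq:S} says that $f(b_l,b_{-l})$ maximizes $\ip{b_l}\cdot$ over a compact set $K$ that does not depend on $b_l$. Here $K$ is the closure of the set of values of $f(\cdot,b_{-l})$ on the set of full measure. Thus $f(\cdot,b_{-l})=\nabla h_K$ almost everywhere, and so the Jacobian of $F$ with respect to $b_l$ is symmetric.

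For $\alpha\in\mathbb Z_{\ge0}^N$, let $T_\alpha=\nabla_1^{\alpha_1}\cdots\nabla_N^{\alpha_N}F(0)$, a tensor on $\R^d$ of order $|\alpha|+1$. It is invariant under exchanging the output index with any derivative index. These transpositions generate all permutations, so $T_\alpha$ is fully symmetric.

Replacing $b_l+\zeta_l$ by $t(b_l+\zeta_l)$ does not change $\E f(b+\zeta)$. Differentiating at $t=1$ and using the heat equation gives $b_l\cdot\nabla_lF+(\nabla_l\cdot\nabla_l)F=0$. Taking derivatives at $0$, we obtain
\begin{equation}\label{eq:trace}
\tr T_{\alpha+2e_l}=-\alpha_lT_\alpha,
\end{equation}
where $\tr$ contracts any two indices.

Suppose that $\alpha_l\ge2$ is even and that $\alpha_{l'}>0$ for some $l'\ne l$. Applying \eqref{eq:trace} to $T_{\alpha+2e_{l'}}$ in two ways gives
\[
\alpha_{l'}T_\alpha=(\alpha_l-2)\,T_{\alpha-2e_l+2e_{l'}}.
\]
By induction on $\alpha_l$, we get $T_\alpha=0$. Hence $T_\alpha$ can be nonzero only if $\alpha$ is an even multiple of some $e_l$, or if $\alpha$ belongs to
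\[
\mathcal A_J=\{\alpha:\ \alpha_l\text{ is odd for }l\in J,\ \alpha_l=0\text{ for }l\notin J\}
\]
for some nonempty $J\subseteq[N]$.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ restricted to $\Sph$, so that $\mathcal P_j\subseteq\mathcal P_{j+2}$. Let $du$ denote the uniform measure on $\Sph$. The map $p\mapsto\int p(u)u^{\otimes j}du$ from $\mathcal P_j$ to the symmetric tensors of order $j$ is injective, because an element of its kernel is orthogonal to itself. The dimensions agree, so it is a bijection. Let $p_\alpha\in\mathcal P_{|\alpha|+1}$ correspond to $T_\alpha$.

\emph{Step 2: Reduction to bounded degree.}
For an integer $D\ge1$, let $\varphi_D(Q)\propto(d+\tr Q)^D$ be a probability density for Haar measure on the orthogonal group. Put
\[
f^D(b)=\int\varphi_D(Q)\,Q^\top f(Qb_1,\dots,Qb_N)\,dQ,\qquad
h_{Z^D}(a)=\int\varphi_D(Q)\,h_Z(Qa)\,dQ.
\]
The second formula defines a compact convex set $Z^D$ in the ball of radius $L$. By Fubini's theorem, $f^D$ is a $0$-majority rule for $Z^D$. The densities concentrate at the identity, so $Z^D\to Z$. It therefore suffices to prove that each $Z^D$ is a zonoid.

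The polynomials associated with $f^D$ are $p_\alpha^D(u)=\int\varphi_D(Q)p_\alpha(Qu)\,dQ$. For orthogonal $U$, invariance of Haar measure gives
\[
p_\alpha^D(Ue_1)=\int\varphi_D(QU^\top)\,p_\alpha(Qe_1)\,dQ.
\]
This is a polynomial of degree at most $D$ in the entries of $U$, so the $p_\alpha^D$ span a finite-dimensional space. Replacing $(f,Z)$ by $(f^D,Z^D)$, we may thus assume that there is a $j_0$ such that, for every $\alpha$, we have $p_\alpha\in\mathcal P_j$ whenever $j\ge j_0$ has the parity of $|\alpha|+1$.

\emph{Step 3: The rule is voting by issues with signed weights.}
Let $\chi(t)=\E\sgn(t+\zeta)$ for $t\in\R$, and let $c_j=\chi^{(j)}(0)$. From $\chi''+t\chi'=0$ we get $c_{j+2}=-jc_j$. Since $c_0=0$ and $c_1>0$, we have $c_j\ne0$ exactly for odd $j$.

Fix $J$. For $\alpha\in\mathcal A_J$, divide $T_\alpha$ and $p_\alpha$ by $\prod_{l\in J}c_{\alpha_l}$, and call the results $\tilde T_\alpha$ and $\tilde p_\alpha$. Then \eqref{eq:trace} reads $\tr\tilde T_{\alpha+2e_l}=\tilde T_\alpha$ for $l\in J$. If $|\alpha|+1\ge j_0$, then $\tilde p_{\alpha+2e_l}$ lies in $\mathcal P_{|\alpha|+1}$ and represents $\tilde T_\alpha$, so it equals $\tilde p_\alpha$. Any two elements of $\mathcal A_J$ have a common upper bound. Hence all these $\tilde p_\alpha$ equal a single polynomial $w_J$, which has the parity of $|J|+1$. Taking traces gives
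\[
\tilde T_\alpha=\int w_J(u)\,u^{\otimes(|\alpha|+1)}\,du\qquad\text{for all }\alpha\in\mathcal A_J.
\]

Define $f_J(b)=\int w_J(u)\prod_{l\in J}\sgn\ip{b_l}u\;u\,du$. Its smoothing is given by the same formula with $\chi$ in place of $\sgn$. Its Taylor tensors are therefore $T_\alpha$ for $\alpha\in\mathcal A_J$, and zero otherwise.

By Step 1, the smoothing of $r=f-\sum_Jf_J$ is a sum of even functions of single entries. Let $r_l(b_l)=\E\,r(b_l,\zeta_{-l})$. Then $r$ and $\sum_lr_l$ have the same smoothing up to a constant, and the smoothing of each $r_l$ is even. Hence, almost everywhere, $r(b)=\sum_lr_l(b_l)+\mathrm{const}$ with each $r_l$ even.

Each $f_J$ is either odd in $b_l$ or independent of it. Consequently
\[
f(b_l,b_{-l})+f(-b_l,b_{-l})-2r_l(b_l)
\]
is almost everywhere a function of $b_{-l}$ alone. Let $b_{-l}\to(a,\dots,a)$ with $a$ regular, along a sequence avoiding the exceptional null sets. Since $N-1>N/2$, \eqref{eq:limit} shows that the first two terms both tend to $\nabla h_Z(a)$ for almost every $b_l$. Thus $r_l$ is constant almost everywhere. We conclude that, for some vector $z_1$ and almost every $b$,
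\begin{equation}\label{eq:rep}
f(b)=z_1+\int g\big(u,(\sgn\ip{b_l}u)_{l\in[N]}\big)\,u\,du,\qquad
g(u,s)=\sum_Jw_J(u)\prod_{l\in J}s_l.
\end{equation}
The parities of the $w_J$ give $g(-u,-s)=-g(u,s)$. The right side of \eqref{eq:rep} is continuous on $\Sph^N$ by dominated convergence. We take it as the definition of $f$, so that \eqref{eq:S} and \eqref{eq:M} hold everywhere.

\emph{Step 4: Each issue is decided by majority.}
Let $s\in\{\pm1\}^N$ be positive exactly on a majority $M$, and put $q(u)=g(u,s)-g(u,\mathbf1)$. Take a regular $a$ and any $a'\in\Sph$. By \eqref{eq:M}, the profile with $a$ on $M$ and $a'$ elsewhere has the same outcome as $(a,\dots,a)$. Subtracting the two instances of \eqref{eq:rep} and using $g(-u,-s)=-g(u,s)$, we get
\[
\int_{\ip au>0}\Phi(u)\,du=0,\qquad\text{where }\Phi(u)=\mathbf 1\{\ip{a'}u<0\}\,q(u)\,u.
\]
By continuity this holds for all $a$, so $\int\Phi(u)\sgn\ip au\,du=0$ for all $a\ne0$. Smoothing in $a$ and differentiating at $0$ gives $c_j\int\Phi(u)\otimes u^{\otimes j}du=0$ for every $j$. Thus $\Phi$ is orthogonal to all odd polynomials, and so it is even almost everywhere. It vanishes on a hemisphere, so it vanishes almost everywhere. As $a'$ was arbitrary, $q=0$.

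By symmetry, $g(u,s)=g(u,-\mathbf1)$ when a majority of $s$ is negative. With the even polynomial $w(u)=\frac12(g(u,\mathbf1)-g(u,-\mathbf1))$ and a suitable $z_0$, we obtain
\[
f(b)=z_0+\int w(u)\,\sgn\Big(\sum_l\sgn\ip{b_l}u\Big)\,u\,du.
\]
Unanimous profiles now give $h_Z(a)=\ip a{z_0}+\int|\ip au|\,w(u)\,du$. It remains to show that $w\ge0$.

\emph{Step 5: The weights are nonnegative.}
Fix $u_0\in\Sph$, an orthonormal basis $v_1,\dots,v_{d-1}$ of $u_0^\perp$, and $t>0$. For each $j$, give $2^{j-1}$ voters the direction of $v_j+tu_0$, and another $2^{j-1}$ voters the direction of $v_j-tu_0$. This uses $N-1$ voters.

For almost every $u$, their votes sum to $\sum_j2^jy_j$, where $y_j\in\{-1,0,1\}$ vanishes exactly when $|\ip{v_j}u|<t|\ip{u_0}u|$. This sum is even, and it is zero only if all $y_j$ are zero. The last voter is therefore pivotal exactly on
\[
U_t=\{u\in\Sph:\ |\ip{v_j}u|<t|\ip{u_0}u|\text{ for all }j\}.
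\]
Condition \eqref{eq:S} for this voter, with type $u_0$ and misreport $-u_0$, gives $\int_{U_t}|\ip{u_0}u|\,w(u)\,du\ge0$. As $t\to0$, the open sets $U_t$ shrink to $\{\pm u_0\}$. Since $w$ is even and continuous, $w(u_0)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By Lemma~\ref{lem:rigid}, there is an $\eta_0>0$, depending only on $Z$ and $L$, for which no $\eta_0$-majority rule exists. Let $\Delta$ be the supremum of $\E\SubOpt$ over populations that are $B$-balanced on $\Sph$. Set
\[
r=\frac B{2dN},\qquad p=\min\Big\{1,\frac{r\eta_0}{2k\eps}\Big\},\qquad
\eta_1=\frac{pk\eps}{Nr},\qquad\eta_2=\frac{\Delta+2BL/\sqrt k}{pr}.
\]
Let $\nu_0$ be uniform on the ball of radius $B$. Its one-dimensional marginals have density at most $d/B$. For $b=(b_1,\dots,b_N)$ with $\|b_l\|\le3$, let $f(b)\in Z$ be the mean output under the population
\[
\nu_b=(1-p)\nu_0+\frac pN\sum_l\delta_{rb_l}.
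\]
The map $f$ is continuous. By Lemma~\ref{lem:switch}, it satisfies \eqref{eq:S} everywhere with slack $\eta_1$.

\emph{Symmetric profiles.}
Suppose the multiset $\{b_l\}$ is invariant under $x\mapsto2a-x$ for some $a\in\Sph$. Then $\nu_b$ has mean $pra$. Let $u\in\Sph$ satisfy $g=pr\ip au>0$. At least $(N+1)/2$ entries have $r\ip{b_l}u\ge r\ip au\ge g/2$, so
\[
\nu_b\big(\ip\theta u\ge g/2\big)\ge(1-p)\Big(\frac12-\frac{gd}{2B}\Big)+p\Big(\frac12+\frac1{2N}\Big)\ge\frac12+\frac p{4N}.
\]
For $\Gamma=(B^2/d)I$ we have $g/\|u\|_\Gamma\le p/N$. Hence $\nu_b$ is $B$-balanced on $\Sph$, and Lemma~\ref{lem:pop} gives $\ip a{f(b)}\ge h_Z(a)-\eta_2$.

\emph{General profiles.}
Let $b\in\Sph^N$, $a\in\Sph$ and $|M|=(N+1)/2$. Form a symmetric profile by keeping the entries outside $M$, and filling $M$ with their reflections $2a-b_l$ and one copy of $a$. We return from this profile to $b$ one entry at a time.

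First replace each reflection by $a$. By \eqref{eq:S}, each of these $(N-1)/2$ steps lowers $\ip af$ by at most $\eta_1$. Then replace $a$ by $b_l$ for each $l\in M$. Each of these $(N+1)/2$ steps lowers $\ip{b_l}f$ by at most $\eta_1$, and hence lowers $\ip af$ by at most $\eta_1+2L\|b_l-a\|$. This proves \eqref{eq:M} with slack $\eta_2+N\eta_1$. The case of larger $M$ follows at once.

Thus $f$ restricts to an $(\eta_2+N\eta_1)$-majority rule, and so $\eta_2+N\eta_1>\eta_0$. Since $N\eta_1\le\eta_0/2$, we obtain
\[
\Delta+\frac{2BL}{\sqrt k}>\frac{r\eta_0}2\,\Lambda\Big(\frac{r\eta_0}2\Big).
\]
This is the claim, with $c_Z=\min\{1,\eta_0/(4dNL)\}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

We use a standard comparison. If $Y$ has independent centered coordinates in $[-c,c]$ and $\Psi$ is convex, then
\begin{equation}\label{eq:compare}
\E\Psi(Y)\le\E\Psi\big(c\sqrt{\pi/2}\,\zeta\big).
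\end{equation}
Indeed, each coordinate is a conditional mean of $c$ times a uniform sign, and a uniform sign is a conditional mean of $\sqrt{\pi/2}$ times a standard Gaussian. Jensen's inequality gives \eqref{eq:compare}.

\emph{Step 1: Each labeler has little influence.}
Fix $i$ and the labels of the others. Let $z(o)$ be the mean output when $i$ reports $o\in\{0,1\}^n$, and let $K$ be the set of these points. Put
\[
w=\E h_K(\zeta),\qquad F(\theta)=\E_{o\sim\P_\theta}z(o),\qquad
s=\min\Big\{\frac1{4\sqrt{n\lambda}},\frac B{6\sqrt d}\Big\}.
\]
We claim that $w\le2\eps/s$.

The score is $\nabla_\theta\log\P_\theta(o)=\sum_j(\E o_j-o_j)x^{i,j}$, and $\sum_j\zeta_jx^{i,j}$ has covariance $n\lambda I$. By \eqref{eq:compare}, for every $\theta\in\R^d$,
\[
\operatorname{div}F(\theta)=\E\ip{\nabla\log\P_\theta(o)}{z(o)}\le\E h_K\big(\nabla\log\P_\theta(o)\big)\le\sqrt{\pi n\lambda/2}\;w.
\]
Gaussian integration by parts then gives $\E\ip\zeta{F(s\zeta)}=s\,\E(\operatorname{div}F)(s\zeta)\le w/3$.

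If $\|\zeta\|\le6\sqrt d$, then $\|s\zeta\|\le B$, and strategyproofness gives $h_K(\zeta)-\ip\zeta{F(s\zeta)}\le\eps/s$. Otherwise this difference is at most $\|\zeta\|\operatorname{diam}K$. Considering two points of $K$ shows that $\operatorname{diam}K\le\sqrt{2\pi}\,w$. By Cauchy--Schwarz and $\E e^{\|\zeta\|^2/4}=2^{d/2}$,
\[
\E\big[\|\zeta\|\,\mathbf1\{\|\zeta\|>6\sqrt d\}\big]\le\big(d\,2^{d/2}e^{-9d}\big)^{1/2}<0.02.
\]
Taking expectations gives $w-w/3\le\eps/s+w/6$, which proves the claim.

\emph{Step 2: Little influence implies low welfare.}
Let $p=\min\{1,Ls\sqrt d/(54k\eps)\}$. Since $Ls\sqrt d\ge\frac16\min\{BL,\kappa\sqrt{d/n}\}$, it suffices to prove the lower bound $pBL/6-BL/\sqrt k$. This is trivial if $p<1/\sqrt k$, so assume that $\alpha=p^{-2}\in[1,k]$.

Draw $q_1,\dots,q_d$ independently from $\mathrm{Beta}(\alpha,\alpha)$. Given $q$, let $\theta_i^*=B\omega_i/\sqrt d$, where the signs $\omega_{ij}$ are independent and $\P(\omega_{ij}=1)=q_j$. For every $q$, this population is balanced on the axes with $\Gamma=(B^2/d)I$, because the probability in the definition equals $\frac12+g/(2\|u\|_\Gamma)$.

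By conjugacy of the Beta prior, conditionally on $\omega_{-i}$ and the others' labels, the vector
\[
Y_i=\omega_i-\frac1{k-1+2\alpha}\sum_{l\ne i}\omega_l
\]
has independent centered coordinates in $[-2,2]$. Step 1 and \eqref{eq:compare} give
\[
\E\ip{Y_i}{\hat z}\le\E h_K(Y_i)\le\sqrt{2\pi}\cdot2\eps/s\le6\eps/s.
\]
Since $\sum_iY_i=\frac{2\alpha}{k-1+2\alpha}\sum_i\omega_i$ and $\alpha\le k$, the expected welfare satisfies
\[
\E\ip{\bar\theta}{\hat z}\le\frac B{\sqrt d}\cdot\frac{3k}{2\alpha}\cdot\frac{6\eps}s\le\frac{pBL}6.
\]

For the optimum, let $X=2q_1-1$. Then $\E X^2=\frac1{2\alpha+1}$ and $\E X^4=\frac3{(2\alpha+1)(2\alpha+3)}\le3(\E X^2)^2$. H\"older's inequality gives $\E|X|\ge\sqrt{\E X^2/3}\ge p/3$. By Jensen's inequality,
\[
\E h_Z(\bar\theta)=\frac L{\sqrt d}\,\E\|\bar\theta\|_1\ge BL\,\E|X|\ge\frac{pBL}3.
\]
The expected suboptimality, averaged over $q$, is thus at least $pBL/6$. Some $q$ attains this bound. \qed

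\subsection{Proof of Theorem~\ref{thm:sp}}

(i) The objective is strongly concave with modulus $2B^2/(k\eps)$. Changing the labels of one labeler changes it by a linear function $\ip v\cdot$ with $\|v\|\le2B/k$. Adding the optimality inequalities of the two maximizers $z$ and $z'$ gives
\[
\frac{2B^2}{k\eps}\|z'-z\|^2\le\ip v{z'-z}.
\]
Hence $\|z'-z\|\le\eps/B$, and the labeler's utility changes by at most $\eps$.

(ii) By \eqref{eq:zonoid}, for every $v\in\R^d$,
\begin{equation}\label{eq:width}
\int|\ip vu|\,d\mu(u)=\frac{h_Z(v)+h_Z(-v)}2\le\min\{L\|v\|,\ \kappa_i\|v\|_{\Sigma_i}\}.
\end{equation}
Define the stake that labeler $i$ has in its own wrong votes by
\[
\ell_i(u)=|\ip{\theta_i^*}u|\,\mathbf1\{v_i(u)\ip{\theta_i^*}u<0\},\qquad\ell_i=\int\ell_i(u)\,d\mu(u).
\]
Let $J_i^\circ$ be the utility that $i$ would obtain with the votes $\sgn\ip{\theta_i^*}u$. It does not depend on the labels of $i$. Correcting a vote moves $V(u)$ by $2/k$ in the direction that $i$ prefers. The slope bounds on $\psi_\tau$ therefore give, for arbitrary labels,
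\begin{equation}\label{eq:sandwich}
\frac{2\tau}k\,\ell_i\le J_i^\circ-J_i(\hat\pi)\le\frac2{k\tau}\,\ell_i.
\end{equation}
In particular, no report achieves more than $J_i^\circ$. Moreover, $\ell_i(u)\le|\ip{\Delta_i}u|$, so $\ell_i\le\kappa_i\|\Delta_i\|_{\Sigma_i}$ by \eqref{eq:width}. For a truthful labeler, Lemma~\ref{lem:mle} now shows that $J_i^\circ-J_i(\hat\pi)$ is at most $\kappa_i\beta_0/(k\tau)$ in expectation, and at most $2\kappa_i\beta/(k\tau)$ with probability at least $1-\delta/k$.

(iii) The set $G$ does not depend on the labels, and a labeler whose labels are unused gains nothing. In the voting branch, (ii) bounds the gain of $i\in G$ by $\kappa_i\beta/\sqrt{|G|}$, where $\kappa_i\beta\le\bar\eps$ and $|G|\ge\max\{1,k/2\}$. In the averaging branch, (i) bounds the gain of $i\notin G$ by $\bar\eps<\kappa_i\beta$. The statement on realized gains follows in the same way from the last bound in (ii). \qed

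\subsection{Proof of Theorem~\ref{thm:welfare}}

We work on the event that $\|\Delta_i\|_{\Sigma_i}\le\beta$ for all $i$. By Lemma~\ref{lem:mle}, it has probability at least $1-\delta$.

(i) Let $\underline W(z)=\frac1k\sum_i(\ip{\hat\theta_i}z-\beta\|z\|_{\Sigma_i^{-1}})$. By Cauchy--Schwarz,
\[
0\le\ip{\bar\theta}z-\underline W(z)\le\frac{2\beta}k\sum_i\|z\|_{\Sigma_i^{-1}}.
\]
Optimality gives $\underline W(\hat z)\ge\underline W(z)-(BL)^2/(k\eps)$. Thus, for every $z\in Z$,
\begin{equation}\label{eq:avg}
\ip{\bar\theta}{z-\hat z}\le\frac{(BL)^2}{k\eps}+\frac{2\beta}k\sum_i\|z\|_{\Sigma_i^{-1}}.
\end{equation}
Taking $z=z^*$ proves (i).

(ii) Put $g(u)=|\ip mu|$, $e(u)=\sgn\ip mu$ and $A(u)=g(u)+\|u\|_\Gamma$. Since $\|u\|_\Gamma=\sqrt{\pi/2}\,\E|\ip{\Gamma^{1/2}\zeta}u|$, inequality \eqref{eq:width} gives
\begin{equation}\label{eq:A}
\int A\,d\mu\le BL+\sqrt{\pi/2}\,L\sqrt{\tr\Gamma}\le2(B+\sigma)L.
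\end{equation}
As $\psi_\tau(x)\ge1-\tau$ for $x\ge\tau$, we have
\begin{equation}\label{eq:gap}
\Gap(\hat z)=\int g\,\big(1-\psi_\tau(eV)\big)\,d\mu\le\int\big(\tau g+2g\,\mathbf1\{eV<\tau\}\big)\,d\mu.
\end{equation}
Only issues with $g(u)>0$ contribute, and we restrict attention to these.

Call $i$ a \emph{supporter} on issue $u$ if $e(u)\ip{\theta_i^*}u\ge g(u)/2$. Let $X(u)$ be the absolute deviation of the fraction of supporters from its expectation. Let $Y(u)$ be the fraction of all labelers who are supporters but vote $-e(u)$. Balance gives $eV\ge g/(2A)-2X-2Y$. Therefore
\begin{equation}\label{eq:issue}
eV<\tau\quad\Longrightarrow\quad g\le A\,(2\tau+4X+4Y).
\end{equation}
If $Y(u)>0$, then $g(u)\le2\max_i|\ip{\Delta_i}u|$. Using \eqref{eq:issue} on the issues with $Y(u)=0$, we obtain
\begin{equation}\label{eq:two}
\Gap(\hat z)\le\int A\,(5\tau+8X)\,d\mu+4\int\max_i|\ip{\Delta_i}u|\,d\mu(u).
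\end{equation}

For the first integral, note that $\E X(u)\le1/(2\sqrt k)$ and that changing one $\theta_i^*$ changes $X(u)$ by at most $1/k$. By \eqref{eq:A} and McDiarmid's inequality, with probability at least $1-\delta$,
\[
\int AX\,d\mu\le C(B+\sigma)L\sqrt{\log(e/\delta)/k}.
\]

For the second integral, choose among $\Delta_1,\dots,\Delta_k$ a basis of their span with the largest absolute determinant in that span. It has at most $\min\{d,k\}$ elements. By Cramer's rule, every $\Delta_i$ is a combination of them with coefficients in $[-1,1]$. So the maximum in \eqref{eq:two} is at most the sum over the basis, and \eqref{eq:width} bounds its integral by $\min\{d,k\}\beta\max_i\kappa_i$.

This proves the stated bound for $\Gap(\hat z)$. Lemma~\ref{lem:pop} transfers it to $\SubOpt(\hat\pi)$.

(iii) Let $I$ be the set of labelers whose labels are used. It depends only on the examples and satisfies $|I|\ge k/2$. In particular, $(\theta_i^*)_{i\in I}$ is an i.i.d.\ sample from the population.

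In the voting branch, the proof of (ii) applied to $I$ gives
\[
\Gap(\hat z)\le C(B+\sigma)L\sqrt{\log(e/\delta)/k}+4d\bar\eps.
\]
Here $d\bar\eps=BL\sqrt{d/k}$, and Lemma~\ref{lem:pop} completes this case.

In the averaging branch, let $\bar\theta_I$ be the mean parameter over $I$. Applying \eqref{eq:avg} to $I$ with $z=z^*$ gives
\[
\ip{\bar\theta_I}{z^*-\hat z}\le\frac{(BL)^2}{|I|\bar\eps}+\frac{2\beta}{|I|}\sum_{i\in I}\kappa_i^*\le2BL\sqrt{d/k}+4\bar\kappa^*\beta.
\]
Replacing $\bar\theta_I$ by $\bar\theta$ costs at most $2L(\|\bar\theta_I-m\|+\|\bar\theta-m\|)$, which Lemma~\ref{lem:pop} bounds. In each case we excluded at most four events of probability at most $\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:eq}}

By the proof of Theorem~\ref{thm:sp}(ii), switching to truthful labeling would give labeler $i$ expected utility at least $\E J_i^\circ-\kappa_i\beta_0/(k\tau)$. By hypothesis, the actual labels give at least as much. The left inequality in \eqref{eq:sandwich} then yields $\E\ell_i\le\kappa_i\beta_0/(2\tau^2)$. With $M(u)=\frac1k\sum_i\ell_i(u)$, this gives
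\[
\E\int M\,d\mu\le\frac{\bar\kappa\beta_0}{2\tau^2}.
\]

Statements \eqref{eq:gap} and \eqref{eq:issue} hold for arbitrary labels. A supporter who votes wrongly has $\ell_i(u)\ge g(u)/2$, so $Y\le2M/g$. Hence $eV<\tau$ implies $g^2\le A(2\tau+4X)g+8AM$, and so $g\le A(2\tau+4X)+\sqrt{8AM}$. Substituting into \eqref{eq:gap} and applying Cauchy--Schwarz, we get
\[
\E\Gap(\hat z)\le\Big(5\tau+\frac4{\sqrt k}\Big)\int A\,d\mu+2\Big(8\int A\,d\mu\cdot\E\int M\,d\mu\Big)^{1/2}.
\]
The claim follows from \eqref{eq:A} and Lemma~\ref{lem:pop}. \qed

\end{document}
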